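# Universal Admissibility of Estimators of Order Restricted Location/Scale Parameters in Elliptical, Normal and Gamma Models: Some Sharp Results

Claude

*Autonomous unpublished manuscript*

## Abstract

In several standard models, the truncation of Garg and Misra (2021a) turns the usual estimator of an order restricted parameter into the restricted maximum likelihood estimator (RMLE), for a whole class of losses. We ask whether the RMLE can in turn be improved under all these losses at once, by any estimator, equivariant or not. For a light-tailed bivariate elliptical model with known scatter matrix, we prove a sharp risk lower bound showing that it cannot. In the exponential power family $\exp(-r^\gamma)$, apart from one exceptional value of the correlation, such an improvement exists if and only if $\gamma\le 1$. For $k$ independent normal populations with known variances and simply ordered means, the RMLE of the $i$th mean is stochastically dominated if and only if $1<i<k$. For $k$ independent gamma populations with known shapes and simply ordered means, with error measured by the entropy loss, it is stochastically dominated if and only if $k\ge3$ and $i\ge2$.

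**Keywords:** Inadmissibility; Isotonic regression; Lower bound; Restricted MLE; Stochastic domination; Universal admissibility.

## 1. Introduction

Mean responses to increasing doses, and mean lifetimes under decreasing stress, are often known to be ordered. An analyst who wants to estimate one of them is rarely sure of the loss function. Improvements that hold under many losses at once are therefore of special interest. Accounts of order restricted estimation are given by Robertson et al. (1988) and van Eeden (2006).

Building on Stein (1964) and Kubokawa and Saleh (1994), Garg and Misra (2021a) showed that an equivariant estimator of one of two ordered parameters is improved by truncating it to a data-dependent interval. In the bivariate normal model of their Example 2.1.1, the interval is the same for all symmetric losses, and truncating $X_1$ gives the RMLE. They suggested extending their study to $k$ ordered parameters. For $k$ independent normal means, Lee (1981) proved that each component of the RMLE has smaller mean squared error than the corresponding $X_i$. Kelly (1989) and Hwang and Peddada (1994) strengthened this to stochastic domination.

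Under one fixed loss, a non-smooth estimator such as the RMLE can typically be improved further (Sacks (1963), Cohen and Sackrowitz (1970)). Shao and Strawderman (1996) gave explicit improvements for a positive normal mean under squared error. Here we ask for a further improvement that keeps the freedom in the choice of loss. In the language of Hwang (1985), we ask whether the RMLE is universally admissible (U-admissible). Brown and Hwang (1989) proved U-admissibility of the usual estimator of an unrestricted normal mean vector with identity covariance. Cohen and Kushary (1998) obtained U-admissibility results for maximum likelihood estimators in constrained spaces. As far as we know, the question has not been settled for a single component, with the others as nuisance parameters.

Our answers are as follows. Scatter matrices, variances and shapes are known throughout. Error is measured by $|a-\theta_i|$ in the first two rows and by the entropy loss in the third.

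| Model, with $\theta_1\le\dots\le\theta_k$ | Estimand | The RMLE is U-admissible if and only if |
|---|---|---|
| Bivariate elliptical with generator $e^{-r^\gamma}$ and $\rho\sigma_2\ne\sigma_1$ | $\theta_1$ | $\gamma>1$ |
| $k$ independent normals | $\theta_i$ | $i=1$ or $i=k$ |
| $k$ independent gammas | $\theta_i$ | $i=1$ or $k=2$ |

In the location models, the impossibility results use only the convex losses $|t|^p$, with $p$ in any unbounded set. In the bivariate normal model with $\rho\sigma_2\neq\sigma_1$, no bounded set suffices.

Section 2 treats location parameters, first in bivariate elliptical models and then for $k$ normal means. Section 3 treats gamma scale parameters. Section 4 notes what remains open.

## 2. Simultaneous Improvements for Location Parameters

Let $\mathbf X=\boldsymbol\theta+\mathbf Z$, where $\mathbf Z$ has a known pdf $f$ on $\mathbb R^k$, $k\ge2$, and $\boldsymbol\theta\in\Theta_0=\{\theta_1\le\dots\le\theta_k\}$. An estimator is any measurable function of $\mathbf X$, and $\hat\theta_i$ denotes the RMLE of $\theta_i$. We say that $\delta$ *stochastically dominates* $\delta_0$ if
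$$P_{\boldsymbol\theta}(|\delta-\theta_i|>c)\le P_{\boldsymbol\theta}(|\delta_0-\theta_i|>c),\qquad c>0,\ \boldsymbol\theta\in\Theta_0,$$
with strict inequality somewhere. Then $\delta$ is at least as good as $\delta_0$ under every symmetric bowl-shaped loss. If no such $\delta$ exists, $\delta_0$ is *U-admissible*.

We write $x_+$ and $x_-$ for the positive and negative parts of $x$. The letter $K$ denotes a positive constant that may change from line to line.

In this section $f(\mathbf z)=g(\|\mathbf z\|)$, where $\|\cdot\|$ comes from an inner product $\langle\cdot,\cdot\rangle$. The generator $g$ is positive and continuous on $[0,\infty)$, with a continuous negative derivative on $(0,\infty)$. We consider two kinds of tails.

**(A1):** $-g'(r)/\{g(r)\ln r\}\to\infty$ as $r\to\infty$.

**(A2):** $g'(r')/g'(r)$ is bounded over $r,r'\ge1$ with $|r-r'|\le1$, and $g'(r)=O(r^{\gamma-1})$ as $r\downarrow0$, for some $\gamma\in(0,1]$.

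Under (A1), $\mathbf Z$ has all exponential moments. The lower bounds rest on two lemmas. The first turns risk bounds into a pointwise bound.

**Lemma 2.1.** Suppose that (A1) holds, that $\mathcal P\subset[1,\infty)$ is unbounded and that $\|\mathbf u\|=1$. If a statistic $T$ satisfies
$$E\big(T(\mathbf Z-t\mathbf u)+t\big)_+^p\le K\,E\|\mathbf Z\|^p\qquad\text{for all }t>0,\ p\in\mathcal P,$$
then $T(\mathbf x)\le\langle\mathbf u,\mathbf x\rangle$ almost everywhere (a.e.).

*Proof.* Otherwise there are $z\in\mathbb R$, $\eta>0$ and a bounded set $A$ of measure $|A|>0$ on which $T\ge z+\eta$ and $\langle\mathbf u,\mathbf x\rangle\le z-\eta$. For large $t$ and all $\mathbf x\in A$,
$$\|\mathbf x+t\mathbf u\|=t+\langle\mathbf u,\mathbf x\rangle+O(1/t)\le t+z .$$

Let $r_p$ maximize $r^{p+k+1}g(r)$ over $r\ge1$. Since $g$ is positive and bounded, $r_p\to\infty$ as $p\to\infty$. For large $p$ we thus have $(p+k+1)/r_p=-g'(r_p)/g(r_p)$, and (A1) gives $p/(r_p\ln r_p)\to\infty$. Also,
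$$E\|\mathbf Z\|^p=K\int_0^\infty r^{p+k-1}g(r)\,dr\le Kr_p^{p+k+1}g(r_p).$$
At $t=r_p-z$, the left side of the hypothesis is at least $|A|(r_p+\eta)^pg(r_p)$. Hence $(1+\eta/r_p)^p\le Kr_p^{k+1}$ for all large $p\in\mathcal P$, which contradicts $p/(r_p\ln r_p)\to\infty$. ∎

The second lemma is a one-sided version of the argument of Blyth (1951). It concerns differentiable losses $W$ with $W(0)=W'(0)=0$ such that, for some $\kappa_0>0$ and $p\ge2$,
$$W(a+b)\ge W(a)+W'(a)b+\kappa_0|b|^p,\qquad a,b\in\mathbb R.\tag{2.1}$$
By Taylor's formula, (2.1) holds for $W(t)=|t|^p$ with $p\ge2$. It also holds, with $p=2$, whenever $\inf W''>0$.

**Lemma 2.2.** Let $(S,Y)$ have a positive pdf $f_0(s-t,y)$ on $\mathbb R\times\mathbb R^{k-1}$, where $t\in\mathbb R$, and let $\delta_0=S+d(Y)$. Let $W$ be as above, and suppose that, for some $\eta>0$,
$$E_0[W'(S)\mid Y]=0,\qquad E_0W(\delta_0)<\infty,\qquad E_0[W'(\delta_0)^2e^{\eta|S|}]<\infty.$$
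If $(\delta-\delta_0)\,d(Y)\ge0$ a.e. and $E_tW(\delta-t)\le E_tW(\delta_0-t)$ for all $t$, then $\delta=\delta_0$ a.e.

*Proof.* Put $\Delta=\delta-\delta_0$. Since $W(b)\ge\kappa_0|b|^p$, we have $\sup_tE_t|\Delta|^p<\infty$. For $N\ge2/\eta$, let $\pi(t)=e^{-|t|/N}$ and $I_N=\int E_t|\Delta|^p\pi(t)\,dt$. By (2.1),
$$\kappa_0I_N\le-\int E_t[W'(\delta_0-t)\Delta]\,\pi(t)\,dt .$$
The function $J(y)=\int W'(v+d(y))f_0(v,y)\,dv$ has the sign of $d(y)$ and vanishes where $d$ does. Therefore
$$0\le\iint\Delta(s,y)\,\pi(s)J(y)\,ds\,dy=\int E_t[W'(\delta_0-t)\Delta\,\pi(S)]\,dt .$$
Fubini's theorem applies because
$$|\pi(S)-\pi(t)|\le \frac{2}{\eta N}\,\pi(t)\,e^{\eta|S-t|/2}.$$
Add the first two displays and use the third. The Cauchy–Schwarz and Hölder inequalities give
$$\kappa_0I_N\le\frac KN\int(E_t|\Delta|^p)^{1/p}\pi(t)\,dt\le KN^{-1/p}I_N^{1/p}.$$
So $I_N\to0$. Since $I_N$ is non-decreasing in $N$, it is zero, and $\Delta=0$ a.e. ∎

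### 2.1. Estimation of the Smaller Location Parameter of a Bivariate Elliptical Distribution

Let $k=2$ and $\|\mathbf z\|^2=\mathbf z^{\mathsf T}\Sigma^{-1}\mathbf z$. The known matrix $\Sigma$ has diagonal entries $\sigma_1^2,\sigma_2^2$ and off-diagonal entry $\rho\sigma_1\sigma_2$, with $|\rho|<1$. Put
$$\tau^2=\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2,\qquad\beta=\frac{\sigma_1(\sigma_1-\rho\sigma_2)}{\tau^2},\qquad\omega^2=\sigma_1^2-\beta^2\tau^2 .$$
Let $D=X_2-X_1$, $\lambda=\theta_2-\theta_1$, $U=D-\lambda$ and $V=Z_1+\beta U$. Then $(U,V)$ has pdf $g\big(\sqrt{u^2/\tau^2+v^2/\omega^2}\big)$. The truncation of $X_1$ given by Garg and Misra (2021a) is the RMLE,
$$\hat\theta_1=X_1+\beta\min\{D,0\}=S-\beta D_+,\qquad S=X_1+\beta D .$$

The errors of $X_1$ and $\hat\theta_1$ are $V-\beta(D-\lambda)$ and $V-\beta(D_+-\lambda)$. Given $D$, the variable $V$ is symmetric and unimodal, and $|D_+-\lambda|\le|D-\lambda|$. So $\hat\theta_1$ is at least as good as $X_1$ under every symmetric bowl-shaped loss. Under (A1), no other estimator with this property does as well on the boundary of $\Theta_0$.

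**Theorem 2.1.1.** Suppose that (A1) holds and that $\mathcal P\subset[1,\infty)$ is unbounded. Let $\delta$ satisfy
$$E_{\boldsymbol\theta}|\delta-\theta_1|^p\le E_{\boldsymbol\theta}|X_1-\theta_1|^p,\qquad\boldsymbol\theta\in\Theta_0,\ p\in\mathcal P.\tag{2.1.1}$$
Then, for every $q\ge2$,
$$\sup_{t\in\mathbb R}E_{(t,t)}|\delta-t|^q\ \ge\ E_{(0,0)}|\hat\theta_1|^q,$$
with equality only if $\delta=\hat\theta_1$ a.e. In particular, an estimator that is at least as good as $\hat\theta_1$ under all the losses $|t|^p$, $p\in\mathcal P$, equals $\hat\theta_1$ a.e. Hence $\hat\theta_1$ is U-admissible.

*Proof.* Let $\mathbf u=(\sigma_1,\rho\sigma_2)$, so that $\|\mathbf u\|=1$, $\langle\mathbf u,\mathbf x\rangle=x_1/\sigma_1$ and $|Z_1|\le\sigma_1\|\mathbf Z\|$.

If $\beta\ge0$, then $-t\mathbf u\in\Theta_0$ for $t>0$. Lemma 2.1 with $T=\delta/\sigma_1$ gives $\delta\le X_1$ a.e. If $\beta\le0$, the same argument with $-\mathbf u$ and $-\delta/\sigma_1$ gives $\delta\ge X_1$ a.e.

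Since $\hat\theta_1=X_1$ on $\{D>0\}$, in both cases $(\delta-\hat\theta_1)(-\beta D_+)\ge0$ a.e. Apply Lemma 2.2 on the line $\theta_1=\theta_2$, with $Y=D$, $d(D)=-\beta D_+$ and $W(t)=|t|^q$. It shows that the supremum exceeds the stated bound unless $\delta=\hat\theta_1$ a.e.

Finally, an estimator that is at least as good as $\hat\theta_1$ for all $p\in\mathcal P$ satisfies (2.1.1), and we may take $q\in\mathcal P$. ∎

The next two theorems show that neither hypothesis can be dropped. As in Shao and Strawderman (1996), we alter the RMLE on a bounded set of values of $D$. For a bounded function $h$, let
$$\delta_t=\hat\theta_1-t\beta h(D),\qquad\text{so that}\qquad\delta_t-\theta_1=V-\beta\{D_++th(D)-\lambda\}.\tag{2.1.2}$$

**Theorem 2.1.2.** Let $\mathbf X$ be bivariate normal with $\rho\sigma_2\ne\sigma_1$, and let $1\le p_0<\infty$. There is an equivariant estimator whose risk is strictly smaller than that of $\hat\theta_1$, at every $\boldsymbol\theta\in\Theta_0$, under every loss $|t|^p$ with $1\le p\le p_0$.

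*Proof.* Here $V$ is independent of $D$. Put $W_p(m)=E|V-\beta m|^p$. Its derivative $W_p'(m)$ is continuous in $(p,m)$, odd in $m$, and positive for $m>0$. Moreover, $K^{-1}\le W_p'(m)/m^{p-1}\le K$ for $m\ge1$ and $1\le p\le p_0$.

Let $G_1=(-2,-1)$, $G_2=(1,2)$ and $G_3=(3,4)$. Take $h=M1_{G_1}-1_{G_2}+\eta1_{G_3}$, with $M\ge1$ and $0<\eta<1$. The derivative in $t$ of the risk of $\delta_t$ is $MI_1-I_2+\eta I_3$, where
$$I_j=\int_{G_j}W_p'(y_++th(y)-\lambda)\,\phi_\tau(y-\lambda)\,dy$$
and $\phi_\tau$ is the $N(0,\tau^2)$ pdf.

At $t=\lambda=0$ we have $I_2>0$. Fix $\eta$ so small that $-I_2+\eta I_3<0$ there for all $p\in[1,p_0]$.

Since $\phi_\tau(3-\lambda)/\phi_\tau(2-\lambda)\to\infty$ as $\lambda\to\infty$, there is $\lambda_0\ge1$, not depending on $M$, such that $-I_2+\eta I_3<0$ for all $\lambda\ge\lambda_0$, $t\in[0,1]$ and $p\in[1,p_0]$. For such $\lambda$, also $I_1\le0$ when $Mt\le1$.

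At $t=0$, the integral $I_1$ vanishes for $\lambda=0$ and is negative for $\lambda>0$. By compactness we can choose $M$ so that $MI_1-I_2+\eta I_3<0$ at $t=0$ for all $(\lambda,p)\in[0,\lambda_0]\times[1,p_0]$. By uniform continuity, this persists for $0\le t\le\epsilon$, for some $\epsilon\in(0,1/M]$. Then $\delta_\epsilon$ has the required property. ∎

**Theorem 2.1.3.** Suppose that (A2) holds and that $\rho\sigma_2\ne\sigma_1$. In (2.1.2), take $h=M1_{(-2,-1)}-1_{(1,2)}$. If $M$ is large enough, and then $\epsilon>0$ is small enough,
$$P_{\boldsymbol\theta}(|\delta_\epsilon-\theta_1|>c)<P_{\boldsymbol\theta}(|\hat\theta_1-\theta_1|>c)\qquad\text{for all }c>0,\ \boldsymbol\theta\in\Theta_0 .$$

*Proof.* Let $b=|\beta|$, $M\ge1$ and $M\epsilon\le1/8$. Constants below do not depend on $c,\lambda,M$ or $\epsilon$. Define
$$Q(u,m)=\int_{|v-bm|>c}g\big(\sqrt{u^2/\tau^2+v^2/\omega^2}\big)\,dv,$$
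$$r_s^2=\frac{u^2}{\tau^2}+\frac{(bm+sc)^2+(1-s^2)c^2}{\omega^2},\qquad\Omega(u,m)=\int_{-1}^1\frac{|g'(r_s)|}{r_s}\,ds .$$
For $u\ne0$,
$$\frac{\partial Q}{\partial m}=b\{g(r_{-1})-g(r_1)\}=\frac{b^2c}{\omega^2}\,m\,\Omega(u,m).\tag{2.1.3}$$
By (2.1.2), the first probability in the theorem minus the second equals $b^2c\,\omega^{-2}\int_0^\epsilon(J_1+J_2)\,dt$, where
$$J_1=M(Mt-\lambda)\int_{-2}^{-1}\Omega(y-\lambda,Mt-\lambda)\,dy,\qquad J_2=\int_1^2(\lambda+t-y)\,\Omega(y-\lambda,y-t-\lambda)\,dy .$$

Put $\Omega_0=\Omega(-1-\lambda,-\lambda)>0$. The radius $r_s$ is Lipschitz in $(u,m)$, uniformly in $c$ and $s$, and
$$r_s\ge\max\{|u|/\tau,\ (c-b|m|)/\omega\}.$$
By (A2), the values of $|g'(r)|/r$ at two radii have a bounded ratio when the radii are bounded away from zero and a bounded distance apart. Hence all values of $\Omega$ in $J_1$ and $J_2$ lie in $[\Omega_0/K,K\Omega_0]$, except possibly those in $J_2$ when $1/4<\lambda<3$ and $c<3b+1$.

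In this exceptional case all radii are bounded, so $\Omega_0\ge1/K$. Since $|r_1-r_{-1}|\le2c/\omega$, (2.1.3) and (A2) give $|m|\Omega(u,m)\le K|u|^{\gamma-1}$. This bound is locally integrable in $u$, so $J_2\le K\lambda\Omega_0$ here too.

Consequently, for a single constant $K$,
$$J_1+J_2\le\lambda\Omega_0\Big(K-\frac M{2K}\Big)\quad\text{if }\lambda>\tfrac14,\qquad J_1+J_2\le\Omega_0\Big(KM^2\epsilon-\frac1{2K}\Big)\quad\text{if }\lambda\le\tfrac14 .$$
Both bounds are negative when $M>2K^2$ and $\epsilon<1/(2K^2M^2)$. ∎

**Example 2.1.1.** Let $\mathbf X$ be bivariate normal. By Theorem 2.1.1 with $q=2$, every estimator that is at least as good as $X_1$ under all symmetric convex losses satisfies
$$\sup_tE_{(t,t)}(\delta-t)^2\ge\sigma_1^2-\frac{\sigma_1^2(\sigma_1-\rho\sigma_2)^2}{2(\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2)} .$$
Only the estimator of Garg and Misra (2021a, Example 2.1.1) attains this bound. If $\rho\sigma_2\ne\sigma_1$, Theorems 2.1.1 and 2.1.2 show that their estimator can be improved simultaneously under the losses $|t|^p$, $p\in\mathcal P\subset[1,\infty)$, if and only if $\mathcal P$ is bounded.

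**Example 2.1.2.** Let $g(r)\propto e^{-r^\gamma}$ and $\rho\sigma_2\ne\sigma_1$. Then (A1) holds for $\gamma>1$ and (A2) holds for $0<\gamma\le1$. So $\hat\theta_1$ is U-admissible if and only if $\gamma>1$. Every bivariate $t$ distribution also satisfies (A2).

**Remark 2.1.1.** The corresponding results for $\theta_2$ follow on replacing $(X_1,X_2)$ by $(-X_2,-X_1)$. The exceptional case becomes $\rho\sigma_1=\sigma_2$.

### 2.2. Estimation of One of $k$ Ordered Normal Means

Let $X_l\sim N(\theta_l,1/w_l)$, $l=1,\dots,k$, be independent, with known $w_l>0$. Thus $\langle\mathbf x,\mathbf y\rangle=\sum w_lx_ly_l$. Put
$$a_m=\sum_{l\le m}w_l,\qquad A_m(\mathbf x)=\frac1{a_m}\sum_{l\le m}w_lx_l,\qquad A_m=A_m(\mathbf X).\tag{2.2.1}$$
The RMLE is the isotonic regression of $\mathbf X$ with weights $w_l$. It is computed by pooling adjacent violators, and $\hat\theta_1=\min_mA_m$ (Robertson et al. (1988), Chapter 1).

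**Theorem 2.2.1.** Let $i\in\{1,k\}$ and let $\mathcal P\subset[1,\infty)$ be unbounded. If $E_{\boldsymbol\theta}|\delta-\theta_i|^p\le E_{\boldsymbol\theta}|\hat\theta_i-\theta_i|^p$ for all $\boldsymbol\theta\in\Theta_0$ and $p\in\mathcal P$, then $\delta=\hat\theta_i$ a.e.

*Proof.* By reflection, assume $i=1$. We show by induction on $m$ that $\delta\le A_m$ a.e. Suppose that $\delta\le A_l$ a.e. for all $l<m$, which is vacuous for $m=1$. Then
$$(\hat\theta_1-\theta_1)_-^p\le(\delta-\theta_1)_-^p+\sum_{l\ge m}(A_l-\theta_1)_-^p .$$
Together with $\hat\theta_1\le A_m$ and the hypothesis, this gives
$$E_{\boldsymbol\theta}(\delta-\theta_1)_+^p\le E_{\boldsymbol\theta}(A_m-\theta_1)_+^p+\sum_{l\ge m}E_{\boldsymbol\theta}(A_l-\theta_1)_-^p .$$

Let $\mathbf u=a_m^{-1/2}(1,\dots,1,0,\dots,0)$, with $m$ non-zero entries, and take $\boldsymbol\theta=-t\mathbf u\in\Theta_0$. Then $A_m(\boldsymbol\theta)=\theta_1$. For $l\ge m$ we have $A_l(\boldsymbol\theta)\ge\theta_1$ and $|A_l(\mathbf Z)|\le a_m^{-1/2}\|\mathbf Z\|$. So the right side above is at most $(k+1)a_m^{-p/2}E\|\mathbf Z\|^p$. Lemma 2.1 with $T=\sqrt{a_m}\,\delta$ gives $\delta\le A_m$ a.e.

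Thus $\delta\le\hat\theta_1\le A_k$ a.e. Now apply Lemma 2.2 on the line $\theta_1=\dots=\theta_k$, with $S=A_k$, $Y=(X_l-X_1)_{l\ge2}$, $d(Y)=\hat\theta_1-A_k\le0$ and $W(t)=|t|^p$ for some $p\in\mathcal P$ with $p\ge2$. ∎

For the other components we construct an improvement. It consists of small corrections at points where the RMLE starts to pool. To first order, each correction lowers the probability of missing $\theta_i$ on either side. The corrections are placed along unbounded sequences so that the remainder is uniformly negligible.

To use the construction again in Section 3, we carry it out for
$$f(\mathbf z)\propto\exp\Big\{-\sum_lw_l\Lambda(z_l)\Big\},\qquad\Lambda(t)=\frac{t^2}2\quad\text{or}\quad\Lambda(t)=e^t-1-t .\tag{2.2.2}$$
In the second case the RMLE is the logarithm of the isotonic regression of $(e^{X_l})$.

Fix $i$. Let $H=\{\mathbf y\in\mathbb R^k:y_i=0\}$, let $\mathbf 1=(1,\dots,1)$, and let $\mathbf e_l$ be the $l$th coordinate vector. Call $\boldsymbol\xi\in H\cap\Theta_0$ a *tie point of type $j$*, where $j\in\{i-1,i+1\}\cap\{1,\dots,k\}$, if its coordinates are integers and the only equality among them is $\xi_j=\xi_i=0$.

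If $\mathbf y\in H$ and $|\mathbf y-\boldsymbol\xi|_\infty\le1/4$, only coordinates $i$ and $j$ can be pooled. So $\hat\theta_i(\mathbf y)=d_j(y_j)$, where $d_j(t)=0$ if $(j-i)t\ge0$. Otherwise, with $b_j=w_j/(w_i+w_j)$, the value $d_j(t)$ is $b_jt$ in the first case of (2.2.2) and $\ln(1-b_j+b_je^t)$ in the second. In both cases, as $t\to0$,
$$d_j(t)=\ell_j(t)+O(t^2),\qquad\ell_j(t)=b_jt\,1\{(j-i)t<0\}.$$

**Lemma 2.2.1.** For every sufficiently small $\kappa>0$ there is a bounded function $h_j$ on $H$, vanishing outside $\{|\mathbf y|_\infty\le1\}$, such that
$$\int_H h_j=0,\qquad\int_H y_lh_j=-\kappa\quad(l\ne i),\qquad\int_H\Big\{\ell_j(y_j)h_j+\frac{h_j^2}2\Big\}=-\kappa .$$

*Proof.* The functions $1$, $y_l$ $(l\ne i)$ and $\ell_j(y_j)$ are linearly independent on the cube, because $\ell_j$ is not affine. So their span contains a function $\chi_1$ whose integrals against them are $0$, $-1$ and $-1$, respectively. It also contains a function $\chi_2$ whose integrals against them are $0$, $0$ and $-1$.

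Set $h_j=\kappa(\chi_1+v\chi_2)$ on the cube. The first two requirements hold for every $v$. The third reads $v=\frac\kappa2\int(\chi_1+v\chi_2)^2$. For small $\kappa$, this has a solution $v\in(0,1)$ by the intermediate value theorem. ∎

Fix one such $\kappa$ for both types. Let $\Xi$ consist of one or two sequences of distinct tie points, indexed by $n\ge0$. Give the $n$th point of each sequence the radius $r_{\boldsymbol\xi}=\epsilon e^{-3n}$, where $0<\epsilon\le1/4$. With $j(\boldsymbol\xi)$ the type of $\boldsymbol\xi$, define the equivariant estimator
$$\delta_\epsilon(\mathbf X)=\hat\theta_i(\mathbf X)+\sum_{\boldsymbol\xi\in\Xi}r_{\boldsymbol\xi}\,h_{j(\boldsymbol\xi)}\Big(\frac{\mathbf X-X_i\mathbf 1-\boldsymbol\xi}{r_{\boldsymbol\xi}}\Big).\tag{2.2.3}$$
The summands have disjoint supports. With $\zeta=\zeta(\boldsymbol\xi,\boldsymbol\theta)=1+\max_l|\Lambda'(\xi_l-\theta_l)|$, put
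$$B(\boldsymbol\theta)=\sum_{\boldsymbol\xi}r_{\boldsymbol\xi}^{k+1}f(\boldsymbol\xi-\boldsymbol\theta),\qquad C(\boldsymbol\theta)=\sum_{\boldsymbol\xi}r_{\boldsymbol\xi}^{k+2}\zeta^3e^{K_0r_{\boldsymbol\xi}\zeta}f(\boldsymbol\xi-\boldsymbol\theta).$$
The constant $K_0$ is fixed in the next proof. In this construction, no constant depends on $\epsilon,\boldsymbol\xi,\boldsymbol\theta$ or $c$.

**Lemma 2.2.2.** In either model (2.2.2), suppose that $C\le K\epsilon B$ on $\Theta_0$ for all small $\epsilon$. Then, for all small $\epsilon$,
$$P_{\boldsymbol\theta}\big(\Lambda(\delta_\epsilon-\theta_i)>c\big)<P_{\boldsymbol\theta}\big(\Lambda(\hat\theta_i-\theta_i)>c\big),\qquad c>0,\ \boldsymbol\theta\in\Theta_0 .$$

*Proof.* For a tie point $\boldsymbol\xi$ of type $j$ and radius $r$, and a smooth function $\varphi$, define
$$N_{\boldsymbol\xi}(\varphi)=r^k\int_H\int_{-d_j(ry_j)/r-h_j(\mathbf y)}^{-d_j(ry_j)/r}\varphi(\boldsymbol\xi+r\mathbf y+rs\mathbf 1)\,ds\,d\mathbf y,$$
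where the inner integral is oriented. Expand $\varphi$ about $\boldsymbol\xi$. The constant term vanishes because $\int h_j=0$. By Lemma 2.2.1, the coefficient of $r^{k+1}\nabla\varphi(\boldsymbol\xi)$ is
$$\int_H\Big[h_j\mathbf y-\Big\{\frac{d_j(ry_j)}rh_j+\frac{h_j^2}2\Big\}\mathbf 1\Big]d\mathbf y=\kappa\mathbf e_i+O(r).$$
Hence
$$|N_{\boldsymbol\xi}(\varphi)-\kappa r^{k+1}\partial_i\varphi(\boldsymbol\xi)|\le Kr^{k+2}\sup_{|\mathbf x-\boldsymbol\xi|_\infty\le Kr}\big(|\nabla\varphi(\mathbf x)|+|\nabla^2\varphi(\mathbf x)|\big).\tag{2.2.4}$$
On this neighbourhood of $\boldsymbol\xi$, the first three derivatives of $\Lambda$ at $x_l-\theta_l$ are bounded by $K\zeta$. So the derivatives of $f$ of order at most three at $\mathbf x-\boldsymbol\theta$ are bounded by $K\zeta^3e^{K_0r\zeta}f(\boldsymbol\xi-\boldsymbol\theta)$. This fixes $K_0$.

By equivariance we may assume $\theta_i=0$. Let $\varphi_u(\mathbf x)=f(\mathbf x-\boldsymbol\theta+u\mathbf 1)$ and $B_u=B(\boldsymbol\theta-u\mathbf 1)$. Write $\mathbf x=\mathbf y+s\mathbf 1$ with $\mathbf y\in H$, and integrate first in $s$. This gives
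$$\Gamma(u):=P_{\boldsymbol\theta}(\delta_\epsilon>u)-P_{\boldsymbol\theta}(\hat\theta_i>u)=\sum_{\boldsymbol\xi}N_{\boldsymbol\xi}(\varphi_u).$$
Since $\xi_i=0$, we have $\partial_i\varphi_u(\boldsymbol\xi)=-w_i\Lambda'(u)\varphi_u(\boldsymbol\xi)$. Apply (2.2.4) to $\varphi_u$ and to $\partial\varphi_u/\partial u$, and use the hypothesis at $\boldsymbol\theta-u\mathbf 1\in\Theta_0$. We obtain
$$\Gamma(u)=-\kappa w_i\Lambda'(u)B_u+\mathcal E(u),\qquad|\mathcal E(u)|+|\mathcal E'(u)|\le K\epsilon B_u .$$
Termwise differentiation is valid because $\sum r_{\boldsymbol\xi}^k<\infty$ and the derivatives of $f$ are bounded.

Let $u_1<0<u_2$ be the roots of $\Lambda(u)=c$. Both estimators are equivariant, so they have continuous distributions. The first probability in the lemma minus the second is therefore
$$\Gamma(u_2)-\Gamma(u_1)=-\kappa w_i\big\{|\Lambda'(u_1)|B_{u_1}+|\Lambda'(u_2)|B_{u_2}\big\}+\mathcal E(u_2)-\mathcal E(u_1).$$

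If $c\ge1$, then $|\Lambda'(u_1)|$ and $|\Lambda'(u_2)|$ are at least $1/K$, while $|\mathcal E(u_2)-\mathcal E(u_1)|\le K\epsilon(B_{u_1}+B_{u_2})$.

If $c<1$, then both derivatives are at least $(u_2-u_1)/K$ in absolute value. Also $B_u\le K(B_{u_1}+B_{u_2})$ on $[u_1,u_2]$, because $e^{a_ku^2/2}B_u$ is convex in the first case of (2.2.2) and $e^{-a_ku}B_u$ is decreasing in the second. The bound on $\mathcal E'$ then gives
$$|\mathcal E(u_2)-\mathcal E(u_1)|\le K\epsilon(u_2-u_1)(B_{u_1}+B_{u_2}).$$

In both cases $\Gamma(u_2)-\Gamma(u_1)<0$ once $\epsilon$ is below a threshold that does not depend on $\boldsymbol\theta$ or $c$. ∎

**Theorem 2.2.2.** In the normal model, let $1<i<k$. Let $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$ be tie points of types $i+1$ and $i-1$. Let $\Xi$ consist of the sequences $\boldsymbol\xi^+-n\mathbf e_1$ and $\boldsymbol\xi^-+n\mathbf e_k$, $n\ge0$. For all small $\epsilon$, the estimator (2.2.3) satisfies
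$$P_{\boldsymbol\theta}(|\delta_\epsilon-\theta_i|>c)<P_{\boldsymbol\theta}(|\hat\theta_i-\theta_i|>c)\qquad\text{for all }c>0,\ \boldsymbol\theta\in\Theta_0 .$$

*Proof.* Since $1<i<k$, the points of $\Xi$ are distinct tie points. We verify the hypothesis of Lemma 2.2.2. For $\boldsymbol\theta\in\Theta_0$, let $R=|\boldsymbol\theta|_\infty=\max\{-\theta_1,\theta_k\}$, and let $w=\min\{w_1,w_k\}$. Then $\zeta\le K+n+R$ and
$$f(\boldsymbol\xi-\boldsymbol\theta)=f(\boldsymbol\theta)\exp\{\langle\boldsymbol\xi,\boldsymbol\theta\rangle-\|\boldsymbol\xi\|^2/2\}.$$
Keep only the term $n=\lfloor R\rfloor$ of $B$, from the first sequence if $R=-\theta_1$ and from the second otherwise. This gives
$$B(\boldsymbol\theta)\ge\epsilon^{k+1}f(\boldsymbol\theta)\exp\{wR^2/2-K(1+R)\}.$$

Put $\eta=w/(4a_k)$. If $n<\eta R$, then $\langle\boldsymbol\xi,\boldsymbol\theta\rangle\le wR^2/4+KR$. These terms contribute to $C(\boldsymbol\theta)$ at most
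$$\epsilon^{k+2}f(\boldsymbol\theta)\exp\{wR^2/4+K(1+R)\}\le K\epsilon B(\boldsymbol\theta).$$
If $n\ge\eta R$, then $\zeta\le K(1+n)$, and so $r_{\boldsymbol\xi}\zeta^3e^{K_0r_{\boldsymbol\xi}\zeta}\le K\epsilon$. These terms also contribute at most $K\epsilon B(\boldsymbol\theta)$. ∎

Theorems 2.2.1 and 2.2.2 together give the following.

**Corollary 2.2.1.** For $k\ge2$ independent normal observations with known variances and simply ordered means, $\hat\theta_i$ is U-admissible if and only if $i=1$ or $i=k$.

## 3. Simultaneous Improvements for Scale Parameters

Let $X_1,\dots,X_k$ be independent gamma variables with known shapes $w_l$ and means $0<\theta_1\le\dots\le\theta_k$. For $k=2$, this is Example 3.1.3 of Garg and Misra (2021a), with each observation divided by its shape. With respect to $\prod dx_l/x_l$, the pdf is
$$f_{\boldsymbol\theta}(\mathbf x)=K\exp\Big\{-\sum_lw_lL(x_l/\theta_l)\Big\},\qquad L(t)=t-1-\ln t .$$
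The RMLE is again the isotonic regression with weights $w_l$, and we keep the notation (2.2.1).

The counterparts of the symmetric losses are the non-decreasing functions of the entropy loss $L(a/\theta_i)$. The pdf above is constant on the level sets of $L$, so the optimal multiples of a gamma variable are the same for all these losses. For $k=2$, the truncation of $X_i$ is then always the RMLE. This class does not contain the scaled squared error loss.

Accordingly, estimators in this section take positive values, and $\delta$ stochastically dominates $\hat\theta_i$ if
$$P_{\boldsymbol\theta}\big(L(\delta/\theta_i)>c\big)\le P_{\boldsymbol\theta}\big(L(\hat\theta_i/\theta_i)>c\big)\quad\text{for all }c>0\text{ and all ordered }\boldsymbol\theta,\tag{3.1}$$
with strict inequality somewhere. By taking limits, (3.1) also holds with "$\ge c$" in place of "$>c$".

Let $t_1<1<t_2$ be the roots of $L(t)=c$. Then $t_1\le e^{-c}$, and $t_2\to\infty$ as $c\to\infty$. For a gamma variable $G$ with shape $a$ and mean $1$, Chernoff's bound gives
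$$P(G\le t_1)\le e^{-ac},\qquad P(G\ge t_2)\le e^{-ac}.\tag{3.2}$$
We also use the identity
$$L(t_jv)=c+t_j(v-1)-\ln v,\qquad v>0,\ j=1,2.\tag{3.3}$$

**Lemma 3.1.** If $\delta$ satisfies (3.1) and $(\delta-\hat\theta_i)(\hat\theta_i-A_k)\ge0$ a.e., then $\delta=\hat\theta_i$ a.e.

*Proof.* Apply Lemma 2.2 to $\ln\delta$ and $\delta_0=\ln\hat\theta_i$, on the line $\theta_1=\dots=\theta_k=e^t$. Take $S=\ln A_k$, $Y=(\ln(X_l/X_1))_{l\ge2}$ and $W=\Lambda+\Lambda^2$, where $\Lambda(s)=L(e^s)$.

Since $W''(s)\ge e^s+2(e^s-1)^2\ge7/8$, inequality (2.1) holds. At $t=0$, the variable $S$ is independent of $Y$ and has pdf proportional to $e^{-a_k\Lambda(s)}$. Hence $E_0[W'(S)\mid Y]=0$.

Since $\min_lX_l\le\hat\theta_i\le\max_lX_l$, both $W(\delta_0)$ and $W'(\delta_0)$ have all moments. Also $E_0e^{2\eta|S|}<\infty$ for $2\eta<a_k$, so the moment conditions hold. The required risk inequality follows from (3.1). ∎

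### 3.1. Estimation of the Smallest Scale Parameter $\theta_1$

**Theorem 3.1.1.** For every $k\ge2$, an estimator satisfying (3.1) with $i=1$ equals $\hat\theta_1$ a.e.

*Proof.* We show by induction on $m$ that $\delta\le A_m$ a.e. Suppose that $\delta\le A_l$ a.e. for all $l<m$. Fix $z>0$, and let $c$ be so large that $\mu=z/t_2\le1$. Take $\boldsymbol\theta=(\mu,\dots,\mu,1,\dots,1)$, whose first $m$ entries equal $\mu$. By (3.1) and the induction hypothesis,
$$P_{\boldsymbol\theta}(\delta>z)\le P_{\boldsymbol\theta}(A_m>\mu t_2)+\sum_{l\ge m}P_{\boldsymbol\theta}(A_l<\mu t_1)\le(k+1)e^{-a_mc}.$$
The last step uses (3.2). Indeed, $A_l/\mu$ is at least a gamma variable with shape $a_l$ and mean $1$, with equality for $l=m$.

By (3.3),
$$e^{a_mc}f_{\boldsymbol\theta}(\mathbf x)=F(\mathbf x)\exp\{a_mt_2(1-A_m(\mathbf x)/z)\},\tag{3.1.1}$$
where $F>0$ does not depend on $c$. As $c\to\infty$, this tends to infinity wherever $A_m(\mathbf x)<z$. By Fatou's lemma, $\{A_m<z<\delta\}$ is a null set. Letting $z$ range over the positive rationals gives $\delta\le A_m$ a.e.

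Thus $\delta\le\hat\theta_1\le A_k$ a.e., and Lemma 3.1 applies. ∎

### 3.2. Estimation of the Larger Scale Parameters

The gamma model has no reflection symmetry, and the answer for the largest parameter depends on $k$.

**Theorem 3.2.1.** For $k=2$, an estimator satisfying (3.1) with $i=2$ equals $\hat\theta_2=\max\{X_2,A_2\}$ a.e.

*Proof.* We chain together a sequence of Neyman–Pearson comparisons. Fix $z>0$ and $c\ge1$. For $n\ge0$, let
$$\mu_n=\frac z{t_2}\Big(\frac{t_2}{t_1}\Big)^n,\qquad z_n=\mu_nt_2=\mu_{n+1}t_1 .$$
Let $P_n$ and $f_n$ correspond to $\boldsymbol\theta=(\mu_0,\mu_n)$. By (3.3),
$$f_{n+1}/f_n=\exp\{w_2(t_2-t_1)(x_2/z_n-1)\}.\tag{3.2.1}$$
Let $G_n$ be the symmetric difference of $\{\delta>z_n\}$ and $\{X_2>z_n\}$, and put
$$p_n=P_n(\delta>z_n)-P_n(X_2>z_n),\qquad q_n=P_{n+1}(\delta\le z_n)-P_{n+1}(X_2\le z_n).$$
By (3.2.1), $p_n+q_n=\int_{G_n}|f_n-f_{n+1}|\ge0$.

For $n\ge1$, apply (3.1) at $P_n$ and use $X_2\le\hat\theta_2\le\max\{X_1,X_2\}$. Since $z_n/\mu_0\ge e^{nc}$, Markov's inequality for $(X_1/\mu_0)^{a_2}$ gives
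$$p_n+q_{n-1}\le P_n(X_1>z_n)\le Ke^{-na_2c}.$$
At $P_0$, (3.1) and (3.2) give
$$p_0\le P_0(A_2>\mu_0t_2)+P_0(A_2<\mu_0t_1)\le2e^{-a_2c}.$$
Adding these inequalities yields
$$\sum_{n<N}(p_n+q_n)+p_N\le Ke^{-a_2c},\tag{3.2.2}$$
with $K$ independent of $N$ and $c$.

Since $p_N\ge-1$, the series converges, so $p_n+q_n\to0$. For every $\eta>0$,
$$|p_n|\le P_n(G_n)\le P_n(|f_{n+1}/f_n-1|\le\eta)+(p_n+q_n)/\eta .$$
By (3.2.1), the first term on the right does not depend on $n$ and tends to zero with $\eta$. Hence $p_n\to0$, and (3.2.2) gives
$$\int_{G_0}e^{a_2c}f_0\,|1-f_1/f_0|\le K .$$

The set $G_0$ does not depend on $c$, because $z_0=z$. Let $c\to\infty$. By (3.1.1) with $m=2$, we have $e^{a_2c}f_0\to\infty$ wherever $A_2<z$. By (3.2.1), $f_1/f_0$ tends to $0$ or $\infty$ wherever $x_2\ne z$. Fatou's lemma shows that $G_0\cap\{A_2<z\}$ is a null set.

Thus, for almost every $\mathbf x$ and every rational $z>A_2(\mathbf x)$, we have $\delta(\mathbf x)>z$ if and only if $x_2>z$. So $\delta=X_2=\hat\theta_2$ a.e. on $\{X_2>A_2\}$. Elsewhere $\hat\theta_2=A_2$, and Lemma 3.1 completes the proof. ∎

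**Theorem 3.2.2.** Let $k\ge3$ and $2\le i\le k$. There is a scale equivariant estimator for which (3.1) holds with strict inequality for every $c>0$ and every ordered $\boldsymbol\theta$.

*Proof.* Take logarithms of the observations and the parameters, and keep the same symbols. This gives the second model in (2.2.2), with $\Lambda(t)=L(e^t)$.

Since $k\ge3$, we can choose $j\in\{i-1,i+1\}$ with $2\le j\le k$. Let $\boldsymbol\xi^0$ be a tie point of type $j$, and let $\Xi=\{\boldsymbol\xi^0-n\mathbf e_1:n\ge0\}$. These are tie points because $1\notin\{i,j\}$. We verify the hypothesis of Lemma 2.2.2.

For $\boldsymbol\theta\in\Theta_0$, put $R=e^{-\theta_1}$ and $b=w_1e^{\xi_1^0}$. Since $\theta_l\ge\theta_1$ for all $l$, we have $\zeta\le2+KR$. Moreover,
$$f(\boldsymbol\xi^0-n\mathbf e_1-\boldsymbol\theta)=F(\boldsymbol\theta)\exp\{-w_1n-bRe^{-n}\},$$
where $F(\boldsymbol\theta)>0$ does not depend on $n$. For small $\epsilon$ we have $K_0r_{\boldsymbol\xi}\zeta\le K+\frac b2Re^{-n}$. With $\nu=3(k+1)+w_1$, it follows that
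$$B(\boldsymbol\theta)=\epsilon^{k+1}F(\boldsymbol\theta)\sum_{n\ge0}e^{-\nu n}\exp\{-bRe^{-n}\},$$
$$C(\boldsymbol\theta)\le K\epsilon^{k+2}F(\boldsymbol\theta)(1+R)^3\sum_{n\ge0}e^{-(\nu+3)n}\exp\{-\tfrac b2Re^{-n}\}.$$

Let $n_0=\lfloor\ln(1+R)\rfloor$. The term $n=n_0$ shows that the first sum is at least $(1+R)^{-\nu}/K$. Shifting the index by $n_0$ shows that the second sum is at most $K(1+R)^{-\nu-3}$. Hence $C\le K\epsilon B$ on $\Theta_0$. By Lemma 2.2.2, the exponential of the estimator (2.2.3) has the required property. ∎

Theorems 3.1.1, 3.2.1 and 3.2.2 together give the following.

**Corollary 3.2.1.** For $k\ge2$ independent gamma observations with known shapes and simply ordered means, $\hat\theta_i$ is U-admissible in the sense of (3.1) if and only if $i=1$ or $k=2$.

## 4. Concluding Remarks

For two ordered parameters, the truncation of the usual estimator in Garg and Misra (2021a) cannot be improved under all the losses considered here, either in light-tailed elliptical models or in the gamma model. Any further gain must use more information about the loss. This optimality fails for elliptical models satisfying (A2) with $\rho\sigma_2\ne\sigma_1$. With three or more independent populations, it survives only for the two extreme normal means and the smallest gamma scale.

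The dominating estimators are small perturbations of the RMLE, and we make no claim that their gains are of practical size. Three cases remain open:

- generators satisfying neither (A1) nor (A2), such as those for which $-g'(r)/g(r)$ tends to infinity no faster than $\ln r$;
- correlated observations with $k\ge3$;
- orders other than the simple order.
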